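# The Johnson Bound Fails for General Quantum Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Johnson bound guarantees that every classical code of linear distance can be list decoded beyond half its distance. We show that this is false for quantum codes. For every $\varepsilon>0$ we construct exact qubit codes of positive rate and distance $d\ge(1-\varepsilon)n/8$ on which a random phase error of weight at most $(1/2+\varepsilon)d$ breaks all entanglement, up to an exponentially small error. No list of subexponential size, secret key or bound on the adversary's computing power can repair this. Over large constant alphabets, exponential lists are needed at the same radius for some codes of every rate, within $\varepsilon$ of the quantum Singleton bound. To identify codes that escape this failure, we give a Knill-Laflamme inequality for arbitrary codes and noise. It recovers the list size of a stabilizer code. Up to polynomial changes in the parameters, it holds exactly when a secret random tag makes unique decoding possible. In this sense the Johnson bound does hold for all pure codes, additive or not, against Pauli attacks. The counterexample rests on a classical result: secret sharing with one-bit shares, positive rate, perfect privacy against a $1-\varepsilon$ fraction of the shares, and exponentially small reconstruction error.

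---

An adversary who tampers with a quantum memory need not respect the error budget for which the memory was designed. A code of distance $d$ corrects every error on fewer than $d/2$ qubits. Anyone who relies on it needs to know whether a slightly stronger attack does limited damage or destroys the data.

For classical codes the damage is always limited. List decoding [1,2] asks for a few candidate messages in place of one. The Johnson bound [3,4] says that every code of linear distance has lists of constant size up to a radius that exceeds $d/2$ by a constant factor. A short secret key then singles out the right candidate [5,6].

Leung and Smith [7] and Bergamaschi, Golowich and Gunn [8] carried this approach over to stabilizer codes, where a list consists of the errors that fit a syndrome. Efficient LDPC constructions [9,10], sharp list sizes [11] and keyless tags for erasures [12] have followed. Arvind, Bansal, Koh, Haug and Bharti [13] asked the structural question of which quantum codes can be list decoded. They proposed Knill-Laflamme conditions for stabilizer list codes, together with a decoder based on a secret tag. All of these list-decoding results concern stabilizer codes. To our knowledge, it has not been decided whether distance alone implies list decodability for a general quantum code.

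Our main result is that it does not. There are exact codes of linear distance that fail just beyond $d/2$, and fail under every notion of list decoding that lets the receiver guess the state from a short list (Theorem 3). To put this in context, we first give a condition for list decoding that needs no syndromes (Theorem 1). We then show that, in the sense of this condition, pure codes obey the Johnson bound against Pauli attacks, as stabilizer codes do (Theorem 2). A failure under Pauli attacks therefore requires a code that is both degenerate and nonadditive.

***Quantum list codes.—*** We consider $n$ qudits of dimension $q$. Pauli operators $E_a$ are labelled by $a\in(\mathbb Z_q^2)^n$, and $|a|$ denotes the weight. A code is an isometry $V:\mathbb C^K\to(\mathbb C^q)^{\otimes n}$ with $K\ge2$. It has distance $d$ if $V^\dagger E_aV\propto I$ whenever $|a|<d$. It is *pure* if, in addition, $V^\dagger E_aV=0$ whenever $0<|a|<d$. We write $V$ for the encoding channel as well.

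An *attack* is a channel $\mathcal N$ with Kraus operators $A_i$. It has *weight* $t$ if each $A_i$ is a linear combination of Pauli operators of weight at most $t$. A *Pauli attack* applies $E_a$ with some probability $\nu_a$. Let $F_e$ denote entanglement fidelity with a maximally entangled input, and put

$$F(V,\mathcal N)=\max_{\mathcal D}F_e(\mathcal D\circ\mathcal N\circ V),$$

where $\mathcal D$ ranges over all decoding channels.

The *list size* of a stabilizer code for a set $\mathcal E$ of Pauli errors is the largest number of logically distinct members of $\mathcal E$ with a common syndrome [8]. (Whenever we discuss stabilizer codes, $q$ is prime.) A general code has no syndromes, but two uses of a list still make sense for it. The receiver can guess an entry, or can test the entries against a secret tag as in [7,13].

**Definition 1** (Tagged code). Fix an isometry $\iota:\mathbb C^{K'}\to\mathbb C^K$, and let $r=K/K'$. A secret key $\lambda$ selects $U_\lambda$ from a finite unitary 2-design on $\mathbb C^K$. The sender encodes with $VW_\lambda$, where $W_\lambda=U_\lambda\iota$. The *error* of a keyed decoder $\{\mathcal D_\lambda\}$ against an attack $\mathcal N$, chosen independently of $\lambda$, is

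$$1-\mathbb E_\lambda F_e(\mathcal D_\lambda\circ\mathcal N\circ VW_\lambda).$$

When $r=2^m$, one may take $\iota$ to append the $m$-qubit tag $|0\rangle^{\otimes m}$.

***Knill-Laflamme condition for general list codes.—*** The Knill-Laflamme matrix of a code and an attack is

$$M=\sum_{i,j}|i\rangle\langle j|\otimes V^\dagger A_i^\dagger A_jV .$$

It is positive semidefinite and has trace $K$. Exact correction is possible if and only if $M=c\otimes I$ for a density matrix $c$ [14]. We replace this equation by an inequality.

**Definition 2** (List decodability). A code is *$(L,\eta)$-list decodable* against a set of attacks if, for each attack in the set, there are a density matrix $c$ and an operator $\Delta\ge0$ with

$$M\le L\,c\otimes I+\Delta,\qquad \operatorname{tr}\Delta\le\eta K. \tag{1}$$

For $L=1$ and $\eta=0$, comparing traces gives back the Knill-Laflamme condition.

**Theorem 1** (Knill-Laflamme condition for list decoding). *Let $V$ be any code, let $\mathcal A$ be a convex set of attacks, and let $0\le\eta\le1$.*

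*(a) If $V$ is $(L,\eta)$-list decodable against $\mathcal A$, the tagged code has a single keyed decoder whose error is at most $6\sqrt\eta+2\sqrt{L/r}$ against every attack in $\mathcal A$.*

*(b) Conversely, if the tagged code has a keyed decoder with error at most $\eta$ against every attack in $\mathcal A$, then $V$ is $(2r^2,4\eta)$-list decodable against $\mathcal A$.*

*(c) If $V$ is $(L,\eta)$-list decodable against $\mathcal N$, then $F(V,\mathcal N)\ge(1-\sqrt\eta)^2/L$.*

*(d) A stabilizer code with list size $\ell$ for $\mathcal E$ is $(\ell,0)$-list decodable against the attacks with Kraus operators in $\operatorname{span}\mathcal E$. If it is $(L,\eta)$-list decodable against them, then $L\ge(1-\eta)\ell$.*

The proof is in Appendix A. Definition 2 does not require the decoder to output an explicit list. Parts (a) and (c) show that it gives the two things for which a list is used.

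***Johnson bound for stabilizer and pure codes.—*** For stabilizer codes, the classical Johnson argument applies directly to the errors that share a syndrome. In a nonadditive code the corrupted code spaces $E_aV\mathbb C^K$ can overlap partially, so there is no list to count. For pure codes we can bound the overlaps themselves.

**Theorem 2** (Johnson bound). *Let $V$ have distance $d$, and put $\theta=1-q^{-2}$. Suppose that $t\le\theta n$ and*

$$D:=2t-\frac{t^2}{\theta n}<d,$$

*and let $J=d/(d-D)$.*

*(a) If $V$ is a stabilizer code, it is $(J,0)$-list decodable against all attacks of weight $t$.*

*(b) If $V$ is pure, it is $(L,J/(4L))$-list decodable against Pauli attacks of weight $t$, for every $L\ge1$. The tagged code corrects these attacks with error at most $\sqrt{J/r}$. If the sender also applies a secret uniformly random Pauli operator to the $n$ qudits, the same error bound holds against all attacks of weight $t$.*

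Part (a) is the classical bound in quantum notation. Part (b) is the new statement. Both are proved in Appendix B. For $d=\delta n$ with $\delta<\theta$, the constant $J$ stays bounded whenever $t/n$ is fixed below the *Johnson radius*

$$\theta\bigl(1-\sqrt{1-\delta/\theta}\bigr)>\delta/2 .$$

***Codes that stop at half the distance.—*** Without one of these two assumptions, no fixed improvement over $d/2$ survives.

**Theorem 3** (Failure of the Johnson bound). *Let $0<\varepsilon<1$.*

*(a) There is $\gamma>0$ such that, for every large $n$ divisible by $8$, there is a qubit code $V$ with $K\ge2^{\gamma n}$ and distance $d\ge(1-\varepsilon)n/8$, together with a Pauli attack $\mathcal N$ of weight at most $(1/2+\varepsilon)d$, that has the following property. The channel $\mathcal N\circ V$ is within $2^{-\gamma n}$ in diamond norm of a channel that measures the logical state in a fixed basis and prepares a state depending on the outcome.*

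*(b) For every $R\in(0,1)$ there are $q$ and $\gamma>0$ such that, for every large $n$, there is a code $V$ with $K\ge q^{Rn}$ and distance $d\ge(1-\varepsilon)(1-R)n/2$, together with a Pauli attack $\mathcal N$ of weight at most $(1/2+\varepsilon)d$.*

*In both cases $F(V,\mathcal N)\le2^{-\gamma n}$. In particular, $V$ is not $(L,1/4)$-list decodable against $\mathcal N$ for any $L<2^{\gamma n}/4$.*

The fidelity bound does not depend on Definition 2. It rules out any decoder that narrows the error down to subexponentially many known candidates, since guessing one of them would do better.

In part (a), the attack weight approaches $0.0625\,n$ as $\varepsilon\to0$, while the Johnson radius approaches about $0.0653$. In part (b), for small $R$ and large $q$, the corresponding fractions are $0.25$ and about $0.293$. Codes that meet the quantum Singleton bound exactly are pure [15], so Theorem 2 covers them. Part (b) shows that coming arbitrarily close to that bound is not enough.

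***Construction.—*** Measuring $N$ qubits in the computational basis is the same as flipping the phase of each with probability $1/2$. It therefore costs only about $N/2$ errors. We want a code in which this measurement reveals a long secret, although almost all of the $N$ outcomes together reveal exactly nothing.

**Theorem 4** (Perfect privacy with one-bit shares). *For every $\varepsilon\in(0,1)$ there is $\rho>0$ such that, for every large $N$, there are $S\ge2^{\rho N}$ distributions $\mu_1,\dots,\mu_S$ on $\{0,1\}^N$ and a map $\operatorname{dec}:\{0,1\}^N\to[S]$ with the following properties.*

1. *The marginal of $\mu_s$ on any set of at most $(1-\varepsilon)N$ coordinates does not depend on $s$.*
2. *For every $s$, $\Pr_{x\sim\mu_s}[\operatorname{dec}(x)\ne s]\le2^{-\rho N}$.*

The error in property 2 cannot be removed. Dodis, Sahai and Smith [16] showed that, with perfect reconstruction, a secret longer than $\log_2N$ bits cannot be perfectly hidden from half of the shares. This barrier was known to disappear when privacy is also relaxed [17]. That relaxation is of no use here, because exact quantum distance requires exact privacy.

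Given such distributions, let $B$ be the encoder of an ordinary stabilizer code. We define

$$V|s,y\rangle=\sum_x\sqrt{\mu_s(x)}\;|x\rangle_A\otimes B|x,s,y\rangle . \tag{2}$$

The register $A$ holds the $N$ shares. The label $y$ is an optional payload, used only to reach high rates.

***Correctness of the construction.—*** The two properties of the shares give the two properties that the code needs.

**Proposition 1.** *Suppose that the marginals of $\mu_s$ on fewer than $d$ coordinates do not depend on $s$, that $\operatorname{dec}$ errs with probability at most $\xi$ for each $s$, and that $B$ has distance at least $d$. Then the following hold.*

*(a) $V^\dagger(O_A\otimes O_B)V\propto I$ whenever $O_A$ and $O_B$ each act on fewer than $d$ sites.*

*(b) The encoding followed by complete dephasing of $A$ is within $2\sqrt{2\xi}$ in diamond norm of the same channel preceded by a measurement of $s$.*

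Theorem 3 follows from Theorem 4, Proposition 1 and the quantum Gilbert-Varshamov bound. Appendix D gives the proofs of Proposition 1 and Theorem 3.

The main work lies in Theorem 4. Write a function on $\{\pm1\}^b$ as $f(x)=\sum_T\hat f(T)\prod_{j\in T}x_j$. Its *degree* is the largest $|T|$ with $\hat f(T)\ne0$, and its *order* is the smallest. Adding a function of order $u$ to a probability density changes no marginal on fewer than $u$ coordinates. Below, $\mathbb E$ denotes the uniform average over the cube.

**Proposition 2.** *For all $\alpha,\eta>0$ there are a dimension $b$, a function $g:\{\pm1\}^b\to\{\pm1\}$ and real functions $p,h$ such that*

$$\deg p\le\alpha b,\qquad \operatorname{ord}h\ge(1-\alpha)b,\qquad \mathbb E|g-p|\le\eta,\qquad \mathbb E|g-h|\le\eta .$$

For small $\alpha$ and $\eta$ this would be impossible in mean square, because $p$ and $h$ are orthogonal. It is possible in mean absolute value because the approximations can be very large on rare inputs. The function $h$ lets us hide the value of $g$ from almost all the coordinates. The function $p$ lets us do so for many shifted copies of $g$ at once. Appendix C proves Proposition 2 and deduces Theorem 4.

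***Limits of cryptographic error correction.—*** The attack in Theorem 3 runs in polynomial time and never looks at the state or the key. Restricting the adversary to efficient algorithms, as in [13], therefore does not help.

**Corollary 1.** *Take the code and attack of Theorem 3(a). Encode a $K'$-dimensional system into the code space by any keyed channel, optionally followed by a keyed Pauli operator. Then every keyed decoder has entanglement fidelity at most $1/K'+2^{-\gamma n}$.*

*Proof.* Fix the key. The Pauli operator commutes with the attack as a channel, so it can be absorbed into the decoder. The overall channel is then within $2^{-\gamma n}$ of a measure-and-prepare channel. Such a channel has entanglement fidelity at most $1/K'$. ∎

***Discussion.—*** For classical codes and stabilizer codes, distance controls what happens beyond the unique-decoding radius. For pure codes it does so against Pauli attacks. For general quantum codes it guarantees no constant-factor margin at all, and list decodability has to be established separately, for instance through inequality (1).

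The results have limits. The constants $\gamma$ and $\rho$ are very small when $\varepsilon$ is small, and we have not optimized them. The decoders in Theorems 1 and 2 use a fresh key and are not claimed to be efficient.

Three questions remain open. Does Theorem 2(b) hold against coherent attacks without the secret Pauli operator? Our attack is concentrated on a fixed set of qubits; can uniform depolarizing noise also defeat a good code just beyond half its distance? Finally, what is the best rate in Theorem 4?

## End Matter

***Optimal fidelity.—*** We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. The duality of min- and max-entropy [18] (see also [19]) gives

$$F(V,\mathcal N)=K^{-2}\max_c\bigl\|\sqrt M\sqrt{c\otimes I}\bigr\|_1^2,$$

where $c$ ranges over density matrices. Put $T=\sum_j\langle j|\otimes A_jV$, so that $M=T^\dagger T$. By Uhlmann's theorem,

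$$\sqrt{F(V,\mathcal N)}=K^{-1}\max\{\operatorname{Re}\operatorname{tr}X^\dagger T:\ X^\dagger X=c\otimes I\text{ for some density matrix }c\}. \tag{3}$$

Here the output space of $T$ may be enlarged. The Fuchs-van de Graaf inequality also gives, for every density matrix $c$,

$$1-F(V,\mathcal N)\le\|M-c\otimes I\|_1/K. \tag{4}$$

***Gilbert-Varshamov bound.—*** Let $q$ be prime and $0<\delta<1-q^{-2}$. For all large $n$ there are stabilizer codes of distance at least $\delta n$ and any fixed rate below

$$1-\delta\log_q(q^2-1)-H_2(\delta)/\log_2q,$$

where $H_2$ is the binary entropy [20].

***Minimax.—*** Keyed decoders form a compact convex set, and the error is affine in both the decoder and the attack. By Sion's theorem [21], if each attack in a convex set has a keyed decoder with error at most $\eta$, then one keyed decoder achieves this for the whole set.

***Origin of the techniques.—*** Inequality (1) is a form of the smooth max-information [22] between the message and the environment. Lemma 1 is a case of the decoupling theorem [23]. Approximate versions of the unique-decoding conditions appear in [19,24], and [25] treats Haar random codes. The vectors used in Appendix B come from the geometric proof of the Johnson bound [4].

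The link between perfect privacy and polynomial approximation was developed in [26]. Functions of high order are known to behave like slowly varying ones in $L^1$ [27,28], including at order $0.499\,b$ [28]. A related failure for $1<p<2$ was recently announced in [29]. We do not claim this phenomenon as new. We need the form in Proposition 2, with order $(1-\alpha)b$, and we prove it from scratch. Amplifying approximate high order by composition appears in [30], and our alternation of two amplification steps is modelled on [31]. The outer scheme in Theorem 4 is the standard one from random linear codes [32].

# Appendix

## A. Proof of the Knill-Laflamme condition

For an operator $Y$ on (Kraus labels) $\otimes\,\mathbb C^K$, write

$$Y_\lambda=(I\otimes W_\lambda)^\dagger Y(I\otimes W_\lambda),\qquad \bar Y=K^{-1}\operatorname{tr}_{\mathbb C^K}Y .$$

Then $M_\lambda$ is the Knill-Laflamme matrix of $VW_\lambda$, and $\bar M$ is a density matrix. We abbreviate $c\otimes I$ to $c$ inside products, and take inverses on the support.

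**Lemma 1** (Decoupling). *Let $c$ be a density matrix, and let $Y\ge0$ be supported within the support of $c\otimes I$. Put $\Gamma(Y,c)=K^{-1}\|c^{-1/4}Yc^{-1/4}\|_2^2$. Then*

$$\mathbb E_\lambda\|Y_\lambda-\bar Y\otimes I\|_1\le K'\sqrt{\Gamma(Y,c)/r}.$$

*Proof.* Let $\Pi=W_\lambda W_\lambda^\dagger$. The 2-design property makes $\mathbb E\,\Pi\otimes\Pi$ a combination of the identity and the swap. Its coefficients are fixed by $\operatorname{tr}\Pi=\operatorname{tr}\Pi^2=K'$. For every traceless $K\times K$ matrix $Z$ this gives

$$\mathbb E\|W_\lambda^\dagger ZW_\lambda\|_2^2=\frac{K'^2-K'/K}{K^2-1}\|Z\|_2^2\le r^{-2}\|Z\|_2^2 .$$

The operator $G=c^{-1/4}(Y-\bar Y\otimes I)c^{-1/4}$ has traceless blocks and satisfies $\|G\|_2^2\le K\Gamma(Y,c)$. Hence $\mathbb E\|G_\lambda\|_2\le\sqrt{K\Gamma(Y,c)}/r$. By Hölder's inequality,

$$\|Y_\lambda-\bar Y\otimes I\|_1=\|c^{1/4}G_\lambda c^{1/4}\|_1\le\sqrt{K'}\,\|G_\lambda\|_2 .$$

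Combining the two bounds proves the lemma. ∎

*Proof of Theorem 1.* Suppose first that (1) holds. Since $T^\dagger T\le Lc\otimes I+\Delta$, we can factor

$$T=C_1(Lc\otimes I)^{1/2}+C_2\Delta^{1/2}$$

with contractions $C_1,C_2$. Call the two terms $T'$ and $T''$. Then

$$M':=T'^\dagger T'\le Lc\otimes I,\qquad\|T''\|_2^2\le\eta K,\qquad\|T'\|_2\le2\sqrt K. \tag{5}$$

(a) From $M-M'=T^\dagger T''+T''^\dagger T'$ we get $\|M-M'\|_1\le3\sqrt\eta K$. Split $M-M'$ into its positive and negative parts and use $\mathbb E\,W_\lambda W_\lambda^\dagger=I/r$. This gives $\mathbb E\|M_\lambda-M'_\lambda\|_1\le3\sqrt\eta K'$. Taking a partial trace gives $\|\bar M-\bar M'\|_1\le3\sqrt\eta$. Finally,

$$\Gamma(M',c)=K^{-1}\operatorname{tr}(M'c^{-1/2}M'c^{-1/2})\le L\operatorname{tr}M'/K\le4L .$$

Lemma 1 and the triangle inequality now yield

$$\mathbb E\|M_\lambda-\bar M\otimes I\|_1/K'\le6\sqrt\eta+2\sqrt{L/r}.$$

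By (4), each attack has a keyed decoder with at most this error. Minimax gives one decoder for all of $\mathcal A$.

(b) Fix an attack, and let $F_\lambda=F(VW_\lambda,\mathcal N)$, so that $\mathbb E(1-F_\lambda)\le\eta$. By (3) there are operators $X_\lambda$ with $X_\lambda^\dagger X_\lambda=c_\lambda\otimes I$ such that $Z_\lambda=T(I\otimes W_\lambda)-X_\lambda$ satisfies

$$\|Z_\lambda\|_2^2=2K'(1-\sqrt{F_\lambda})\le2K'(1-F_\lambda).$$

Since $r\,\mathbb E\,W_\lambda W_\lambda^\dagger=I$, we have $T=T_1+T_2$, where

$$T_1=r\,\mathbb E\,X_\lambda(I\otimes W_\lambda^\dagger),\qquad T_2=r\,\mathbb E\,Z_\lambda(I\otimes W_\lambda^\dagger).$$

By convexity of the squared norm,

$$T_1^\dagger T_1\le r^2\,\mathbb E\,c_\lambda\otimes W_\lambda W_\lambda^\dagger\le r^2(\mathbb Ec_\lambda)\otimes I .$$

Let $p_\lambda$ be the probability of the key $\lambda$. The block column with entries $\sqrt{rp_\lambda}\,I\otimes W_\lambda^\dagger$ is an isometry, so

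$$\|T_2\|_2^2\le r\,\mathbb E\|Z_\lambda\|_2^2\le2\eta K .$$

The inequality $M\le2T_1^\dagger T_1+2T_2^\dagger T_2$ is then (1) with parameters $(2r^2,4\eta)$.

(c) With $T'$ as in (5), let $X$ be the block column with entries $T'/\sqrt L$ and $(c\otimes I-M'/L)^{1/2}$. Extend $T$ by a zero block. Then $X^\dagger X=c\otimes I$, and

$$\operatorname{Re}\operatorname{tr}X^\dagger T=L^{-1/2}\bigl(K-\operatorname{Re}\operatorname{tr}T''^\dagger T\bigr)\ge K(1-\sqrt\eta)/\sqrt L .$$

Now apply (3).

(d) For each syndrome $\sigma$, choose representatives $E_{\sigma,e}$ of the at most $\ell$ logical classes in $\mathcal E$ with that syndrome. The operators $E_{\sigma,e}V$ are Hilbert-Schmidt orthogonal, and each has squared norm $K$. Writing

$$A_iV=\sum_{\sigma,e}\alpha_{i\sigma e}E_{\sigma,e}V,$$

we therefore have $\sum|\alpha_{i\sigma e}|^2=1$. So $c_{ij}=\sum_{\sigma,e}\bar\alpha_{i\sigma e}\alpha_{j\sigma e}$ is a density matrix. Different syndromes correspond to orthogonal subspaces. For $u=\sum_i|i\rangle\otimes u_i$, the Cauchy-Schwarz inequality thus gives

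$$\langle u|M|u\rangle=\sum_\sigma\Bigl\|\sum_eE_{\sigma,e}V\sum_i\alpha_{i\sigma e}u_i\Bigr\|^2\le\ell\sum_{\sigma,e}\Bigl\|\sum_i\alpha_{i\sigma e}u_i\Bigr\|^2=\ell\,\langle u|c\otimes I|u\rangle .$$

Conversely, let the attack apply, uniformly at random, one of $\ell$ logically distinct errors with a common syndrome. Then $TT^\dagger$ is the projector onto that syndrome space. Hence $M$ is a projector of rank $K$, and $\bar M=I/\ell$. Multiplying (1) by $M$ and taking the trace gives $K\le LK/\ell+\eta K$. ∎

## B. Proof of the Johnson bound

*Proof of Theorem 2.* Represent a label $a$ by the vector $v_a\in\mathbb R^n\otimes\mathbb R^{q^2}$ that has a $1$ at each position $(j,a_j)$ and zeros elsewhere. Put

$$\zeta=1-\frac t{\theta n}\in[0,1],\qquad u=\zeta v_0+(1-\zeta)q^{-2}\mathbf 1 .$$

The kernel $\kappa(a,b)=\langle v_a-u,v_b-u\rangle$ is positive semidefinite. Expanding it shows that, for $|a|,|b|\le t$,

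$$\kappa(a,b)=\theta n(1-\zeta)^2+\zeta(|a|+|b|)-|a-b|\le D-|a-b|. \tag{6}$$

(a) Take $\ell$ logically distinct errors of weight at most $t$ with a common syndrome. Any two differ by a nontrivial logical operator, so their labels are at distance at least $d$. Summing (6) over all pairs gives

$$0\le\ell D+\ell(\ell-1)(D-d).$$

Hence $\ell\le J$, and Theorem 1(d) applies.

(b) Take $A_a=\sqrt{\nu_a}E_a$ and $c=\operatorname{diag}(\nu)$. Let $P_a=E_aVV^\dagger E_a^\dagger$, and define

$$w(a,b)=K^{-1}\operatorname{tr}P_aP_b=K^{-1}\|V^\dagger E_a^\dagger E_bV\|_2^2 .$$

This kernel is positive semidefinite and entrywise nonnegative, and $w(a,a)=1$. Purity gives $w(a,b)=0$ for $0<|a-b|<d$. Moreover,

$$\Gamma:=\Gamma(M,c)=\sum_{a,b}\sqrt{\nu_a\nu_b}\,w(a,b).$$

The entrywise product of $w$ and $\kappa$ is positive semidefinite. Separating the diagonal terms and using (6), we get

$$0\le\sum_{a,b}\sqrt{\nu_a\nu_b}\,w(a,b)\kappa(a,b)\le D+(D-d)(\Gamma-1).$$

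Thus $\Gamma\le J$. Lemma 1, inequality (4) and minimax give the error bound $\sqrt{J/r}$.

To obtain (1), let $\Delta$ be the positive part of $M-Lc\otimes I$, and let $\Pi$ project onto its support. Put $z=\operatorname{tr}(\Pi c)/K$. By Cauchy-Schwarz,

$$\operatorname{tr}\Pi M\le\|c^{1/4}\Pi c^{1/4}\|_2\sqrt{K\Gamma}\le K\sqrt{z\Gamma},$$

because $\operatorname{tr}(\Pi c^{1/2}\Pi c^{1/2})\le\operatorname{tr}\Pi c$. Therefore

$$\operatorname{tr}\Delta/K\le\sqrt{zJ}-Lz\le J/(4L).$$

Finally, let an attack of weight $t$ have Kraus operators $A_i=\sum_a\alpha_{ia}E_a$. Suppose the sender applies a secret uniformly random Pauli operator and the receiver undoes it. Averaging removes all terms with two different labels. What remains is the Pauli attack $\nu_a=\sum_i|\alpha_{ia}|^2$, which has weight $t$. ∎

## C. Secret sharing with perfect privacy

We use the following bound twice. Let $(X_j,X_j')$, for $j\le k$, be independent pairs of random variables with $|X_j|=1$ and $\mathbb E|X_j-X_j'|\le\eta$. Expanding the product gives

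$$\mathbb E\Bigl|\prod_jX_j-\prod_jX_j'\Bigr|\le(1+\eta)^k-1. \tag{7}$$

### 1. Functions close to both low degree and high order

*Proof of Proposition 2.* Call a pair $(\alpha,\beta)\in(0,1)^2$ *admissible* if, for every $\eta>0$, there are $b$, a function $g:\{\pm1\}^b\to\{\pm1\}$ and real functions $p,h$ with

$$\deg p\le\alpha b,\qquad\operatorname{ord}h\ge\beta b,\qquad\mathbb E|g-p|\le\eta,\qquad\mathbb E|g-h|\le\eta .$$

Let $\chi(x)=\prod_jx_j$. Multiplication by $\chi$ sends Fourier level $j$ to level $b-j$.

**Step 1: $(2/5,3/5)$ is admissible.** Let $b$ be odd. For $z\in\mathbb C$ define

$$\phi_z(x)=\prod_{j=1}^b\frac{1+izx_j}{\sqrt2},\qquad\phi=\phi_1 .$$

Since $\phi(x)=\exp(\frac{i\pi}4\sum_jx_j)$ and the sum is odd, $g=\sqrt2\operatorname{Re}\phi$ takes values in $\{\pm1\}$. The level-$j$ part of $\phi_z$ is $z^j$ times that of $\phi$.

Put $z(w)=(w-w^{-1})/2$ and $w_0=1+\sqrt2$, so that $z(w_0)=1$. We have $z(w)\mp i=(w\mp i)^2/(2w)$. For $|w|=2$ it follows that

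$$|1+iz(w)|+|1-iz(w)|=\frac{|w-i|^2+|w+i|^2}{4}=\frac52,$$

and hence

$$\mathbb E|\phi_{z(w)}|=\Bigl(\frac5{4\sqrt2}\Bigr)^b .$$

Let $\ell=\lfloor3b/5\rfloor$ and $Q(w)=\sum_{j=-\ell}^{\ell}(w_0/w)^j$. If $f$ is a Laurent polynomial with exponents in $[-\ell,\ell]$, the mean of $Qf$ over the circle $|w|=2$ equals $f(w_0)$.

Define $\psi(x)$ to be the mean of $Q(w)\phi_{z(w)}(x)$ over this circle. Taking $f=z(w)^j$ shows that $\psi$ and $\phi$ agree on every level $j\le\ell$. Thus $\phi-\psi$ has order greater than $3b/5$. On the other hand,

$$\mathbb E|\psi|\le(2\ell+1)\Bigl[\frac5{4\sqrt2}\Bigl(\frac{1+\sqrt2}2\Bigr)^{3/5}\Bigr]^b .$$

The fifth power of the bracket is $0.9488\ldots<1$, so $\mathbb E|\psi|\to0$ as $b\to\infty$. We take

$$h=\sqrt2\operatorname{Re}(\phi-\psi).$$

Since $x_j(1+ix_j)=i(1-ix_j)$, we also have $\phi=i^b\chi\bar\phi$. So

$$p=\sqrt2\operatorname{Re}\bigl[i^b\chi(\bar\phi-\bar\psi)\bigr]$$

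has degree less than $2b/5$. Both $\mathbb E|g-p|$ and $\mathbb E|g-h|$ are at most $\sqrt2\,\mathbb E|\psi|$.

**Step 2: if $(\alpha,\beta)$ is admissible, so is $(1-\beta,1-\alpha)$.** Replace $(g,p,h)$ by $(\chi g,\chi h,\chi p)$.

**Step 3: if $(\alpha,\beta)$ and $(\alpha',\beta')$ are admissible, so is $(\alpha\alpha',\beta\beta')$.** Choose $(g,p,h)$ for the first pair, on $k$ variables and with error $\eta/2$. Then choose $(g',p',h')$ for the second pair, on $b'$ variables and with error $\eta'$ to be fixed below. On $k$ disjoint blocks $x^1,\dots,x^k$, consider

$$g\circ g'=g(g'(x^1),\dots,g'(x^k)).$$

Define $p\circ p'$ and $h\circ h'$ in the same way, using the multilinear extensions of $p$ and $h$. Because the blocks are disjoint,

$$\deg(p\circ p')\le\alpha\alpha'kb',\qquad\operatorname{ord}(h\circ h')\ge\beta\beta'kb' .$$

Since $\mathbb Eh'=0$, we have $|\mathbb Eg'|\le\eta'$. The vector $(g'(x^j))_j$ therefore has density at most $(1+\eta')^k$ with respect to the uniform distribution. Applying (7) to each monomial of $p$ now gives

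$$\mathbb E|g\circ g'-p\circ p'|\le(1+\eta')^k\,\frac\eta2+\bigl((1+\eta')^k-1\bigr)\sum_T|\hat p(T)| .$$

The same bound holds with $h,h'$ in place of $p,p'$. Since $k$, $p$ and $h$ are already fixed, both bounds are at most $\eta$ when $\eta'$ is small enough.

**Step 4: amplification.** By Steps 1 and 3, the pair $(0.4^j,0.6^j)$ is admissible for every $j\ge1$. By Step 2, so is $(1-0.6^j,1-0.4^j)$. By Step 3 again, so is

$$\bigl((1-0.6^j)^{2^j},\ (1-0.4^j)^{2^j}\bigr).$$

The first entry is at most $\exp(-1.2^j)$, and the second is at least $1-0.8^j$. Taking $j$ large proves the proposition. ∎

### 2. Sharing a secret of constant length

**Lemma 2.** *For every integer $k\ge1$ and all $\varepsilon,\tau\in(0,1)$, there are $b$, distributions on $\{\pm1\}^b$ indexed by $a\in\{\pm1\}^k$, and a map $\pi:\{\pm1\}^b\to\{\pm1\}^k$ with the following properties. The marginals on fewer than $(1-\varepsilon)b$ coordinates do not depend on $a$. Under the distribution indexed by $a$, $\pi(x)=a$ with probability at least $1-\tau$.*

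*Proof.* Apply Proposition 2 with $\alpha=\varepsilon/k$, and with $\eta$ so small that

$$2^k\bigl((1+\eta)^k-1\bigr)\le\tau/2 .$$

For shifts $z_1,\dots,z_k\in\{\pm1\}^b$, let $g_j(x)=g(z_jx)$, where the product is coordinatewise. Define $p_j$ and $h_j$ likewise. A shift changes only the signs of the Fourier coefficients. For a nonempty set $T\subseteq[k]$ with least element $j_0$, put

$$G_T=\prod_{j\in T}g_j,\qquad H_T=h_{j_0}\prod_{j\in T\setminus\{j_0\}}p_j .$$

Then

$$\operatorname{ord}H_T\ge(1-\alpha)b-(k-1)\alpha b=(1-\varepsilon)b .$$

In particular, $\mathbb EH_T=0$.

If $x$ and the shifts are independent and uniform, the points $z_jx$ are independent and uniform. By (7), we can therefore fix the shifts so that the function

$$e=\sum_{T\ne\emptyset}|G_T-H_T|$$

has mean $\bar e\le\tau/2$. Write $a_T=\prod_{j\in T}a_j$, let $\pi=(g_1,\dots,g_k)$, and define

$$f_a=\frac{1+e+\sum_{T\ne\emptyset}a_TH_T}{1+\bar e}.$$

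The numerator is at least

$$I_a:=1+\sum_{T\ne\emptyset}a_TG_T=2^k\,\mathbf 1[\pi=a]\ge0,$$

and its mean is $1+\bar e$. Hence $f_a$ is a probability density.

The function $e$ does not depend on $a$. So $f_a-f_{a'}$ is a combination of the $H_T$, and the marginals on fewer than $(1-\varepsilon)b$ coordinates agree exactly.

Finally,

$$\mathbb EI_a=1+\sum_{T\ne\emptyset}a_T\,\mathbb E(G_T-H_T)\ge1-\bar e .$$

The probability that $\pi=a$ under $f_a$ is therefore at least $(1-\bar e)/(1+\bar e)\ge1-\tau$. ∎

### 3. Sharing a secret of linear length

*Proof of Theorem 4.* It suffices to prove the theorem with privacy threshold $(1-3\varepsilon)N$, for $\varepsilon<1/3$. Let $k=\lceil16/\varepsilon\rceil$, and identify $\{\pm1\}^k$ with the field $\mathbb F$ of size $2^k$. Apply Lemma 2 with $\tau=\varepsilon/32$. Put

$$m=\lfloor N/b\rfloor,\qquad m_0=\lceil(1-\varepsilon/2)m\rceil,\qquad m_1=\lfloor\varepsilon m/4\rfloor .$$

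For large $m$ there are matrices $G_0\in\mathbb F^{m\times m_0}$ and $G_1\in\mathbb F^{m\times m_1}$ with two properties.

1. Any set of at most $(1-\varepsilon)m$ rows of $G_0$ is linearly independent.
2. The word $G_0u+G_1s$ has more than $\varepsilon m/8$ nonzero entries whenever $(u,s)\ne0$.

To see this, choose the matrices uniformly at random. A union bound over linear dependencies shows that property 1 fails with probability at most

$$2^m|\mathbb F|^{(1-\varepsilon)m-m_0}\le2^{-7m}.$$

A union bound over pairs $(u,s)$ shows that property 2 fails with probability at most

$$|\mathbb F|^{m_0+m_1}\,2^m\,|\mathbb F|^{\varepsilon m/8-m}\le|\mathbb F|\,2^{-m}.$$

To share $s\in\mathbb F^{m_1}$, draw $u$ uniformly and compute $a=G_0u+G_1s$. Share each symbol $a_j$ independently on its own block of $b$ bits, using Lemma 2. Fill any remaining positions with constants. There are $|\mathbb F|^{m_1}=2^{\Omega(N)}$ secrets.

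For privacy, consider a set of at most $(1-\varepsilon)^2mb$ coordinates. Call a block *heavy* if the set contains at least $(1-\varepsilon)b$ of its bits. There are at most $(1-\varepsilon)m$ heavy blocks, so by property 1 their symbols are jointly uniform for every $s$. On each other block, the observed bits have a distribution that does not depend on the symbol. The whole marginal is therefore independent of $s$. For large $N$ we have $(1-\varepsilon)^2mb\ge(1-3\varepsilon)N$.

To reconstruct, apply $\pi$ to each block and decode to the nearest word $G_0u+G_1s$. By property 2, this succeeds if at most $\varepsilon m/16$ blocks are wrong. Given $a$, the blocks are wrong independently, each with probability at most $\varepsilon/32$. Hoeffding's inequality bounds the failure probability by

$$\exp\bigl(-2(\varepsilon/32)^2m\bigr)=2^{-\Omega(N)} .$$

This proves both properties for a sufficiently small $\rho>0$. ∎

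## D. Codes that cannot be list decoded

*Proof of Proposition 1.* The map (2) is an isometry, because the vectors $B|x,s,y\rangle$ are orthonormal.

(a) The distance of $B$ gives $B^\dagger O_BB=\beta I$ for a scalar $\beta$. Hence

$$\langle s',y'|V^\dagger(O_A\otimes O_B)V|s,y\rangle=\beta\,\delta_{ss'}\delta_{yy'}\sum_x\mu_s(x)\langle x|O_A|x\rangle .$$

The function $x\mapsto\langle x|O_A|x\rangle$ depends on fewer than $d$ coordinates. So the sum does not depend on $s$.

(b) Define two isometries,

$$\Lambda_1|s,y\rangle=\sum_x\sqrt{\mu_s(x)}\,|x\rangle_A\otimes B|x,s,y\rangle\otimes|x,\operatorname{dec}(x)\rangle_E,$$

$$\Lambda_2|s,y\rangle=\sum_x\sqrt{\mu_s(x)}\,|x\rangle_A\otimes B|x,s,y\rangle\otimes|x,s\rangle_E .$$

Tracing out $E$ from $\Lambda_1$ gives the encoding followed by dephasing of $A$. Tracing it out from $\Lambda_2$ gives the same channel preceded by a measurement of $s$.

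The vectors $(\Lambda_1-\Lambda_2)|s,y\rangle$ are mutually orthogonal. Each has squared norm $2\Pr_{\mu_s}[\operatorname{dec}(x)\ne s]\le2\xi$. The operator norm of $\Lambda_1-\Lambda_2$ is therefore at most $\sqrt{2\xi}$, and the diamond distance is at most twice this. ∎

*Proof of Theorem 3.* Apply Theorem 4 with $\varepsilon'=\varepsilon/4$. By discarding secrets, we may assume that $S=2^{\Omega(N)}$ and $S\le2^{N/4}$. Put

$$d_0=\lfloor(1-\varepsilon')N\rfloor+1\le N .$$

If $B$ has distance at least $d_0$, Proposition 1(a) shows that the code (2) has distance $d\ge d_0$.

The attack draws $v\in\{0,1\}^N$ uniformly. It applies $Z^v$ to $A$ if $|v|\le(1/2+\varepsilon')N$, and does nothing otherwise. Its weight is at most

$$(1/2+\varepsilon')N\le(1/2+\varepsilon)(1-\varepsilon')N\le(1/2+\varepsilon)d .$$

By Hoeffding's inequality, it is within $2e^{-2\varepsilon'^2N}$ in diamond norm of complete dephasing of $A$. By Proposition 1(b), $\mathcal N\circ V$ is thus within $2^{-\Omega(N)}$ of a channel that begins by measuring $s$.

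After any decoder, such a channel has Kraus operators $C_j$ of rank at most $K/S$. Its entanglement fidelity is

$$K^{-2}\sum_j|\operatorname{tr}C_j|^2\le K^{-2}\,\frac KS\sum_j\|C_j\|_2^2=\frac1S .$$

Hence $F(V,\mathcal N)\le2^{-\Omega(N)}$. It remains to choose $B$.

(a) Let $n=8N$, and omit the payload $y$. The Gilbert-Varshamov rate for qubits at relative distance $1/7$ is

$$1-H_2(1/7)-\tfrac17\log_23>0.18>\tfrac5{28}.$$

So for large $N$ there is a stabilizer code on $7N$ qubits with distance at least $N$ and at least $5N/4$ logical qubits. It has room for $|x,s\rangle$, and we take it as $B$. The resulting code has $K=S=2^{\Omega(n)}$ and $d\ge(1-\varepsilon)n/8$. Since there is no payload, measuring $s$ measures the whole logical state.

(b) Let $N=\lfloor(1-R)n/2\rfloor$. Choose an odd prime $q_0$ with

$$\log_2q_0\ge\frac4{\varepsilon'(1-R)},$$

and put $q=2q_0$. Each site consists of one qubit and one qudit of dimension $q_0$. Since $\mathbb Z_q\cong\mathbb Z_2\times\mathbb Z_{q_0}$, the Pauli operators of a site are tensor products of those of its two parts.

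The first $N$ qubits form $A$, the remaining qubits are fixed to $|0\rangle$, and the $n$ qudits carry $B$. The payload has dimension $\lceil q^{Rn}\rceil$. The input of $B$ then has dimension at most $2^{2n+1}q_0^{Rn}$, which requires rate $R+2/\log_2q_0+o(1)$.

At distance $d_0$, the Gilbert-Varshamov bound provides rate at least

$$1-\frac{2d_0}n-\frac1{\log_2q_0}-o(1)=R+\varepsilon'(1-R)-\frac1{\log_2q_0}-o(1).$$

This suffices by the choice of $q_0$. A Pauli operator on fewer than $d_0$ sites acts on fewer than $d_0$ qubits and fewer than $d_0$ qudits. So Proposition 1(a) gives $d\ge d_0\ge(1-\varepsilon)(1-R)n/2$ for large $n$. Also $K\ge q^{Rn}$.

In both cases $N=\Theta(n)$, so all the stated bounds hold for a sufficiently small $\gamma>0$. The last assertion of the theorem follows from Theorem 1(c) with $\eta=1/4$. ∎
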